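# Which Contexts Can Be Connected in Cycles? A Classification of Consistency Guarantees for Positive Reactive Multi-Context Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reactive multi-context system (rMCS) stops working at the first time instant at which it has no equilibrium. We determine exactly which libraries of contexts are *safe*, in the sense that equilibria streams exist however the contexts are connected, cycles included. We assume that each context offers finitely many operations and has finitely many acceptable belief sets, and that the bridge rules determining the current equilibrium do not negate beliefs. A library is then safe if and only if one of three conditions holds: every member can answer a growing set of operations with a growing belief set; every member has the dual property; or a single Morava K-theory, rational and mod $p$ homology included, detects a topological degree of every member. None of the resulting classes contains another. If alternative belief sets are incomparable, as for answer sets of normal programs and for default extensions, the first two conditions already cover all safe libraries. For such contexts, Tarski-style iteration is therefore the only guarantee that is independent of the connections. Safety is decidable for finite libraries given by tables, and PSPACE-complete for finite libraries of propositional normal logic programs. We also give a safe library of two contexts for which finding an equilibrium is PPAD-hard.

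**Keywords:** Multi-context systems, Reactive systems, Inconsistency, Fixed points, Stable homotopy

## 1. Introduction

Reactive multi-context systems (Brewka et al., 2018) let knowledge bases in different formalisms reason together over streams of data. The knowledge bases reside in contexts, which exchange information through bridge rules. At each time instant, the contexts have to settle on an equilibrium, that is, on belief sets that are acceptable given what the bridge rules derive from those same belief sets.

Consider a home in which a stove and a heater share one power line. One context arbitrates between their requests and grants exactly one if both are present. Another selects appliances to run, following the suggestions it receives and choosing freely if there are none. Each is a small logic program that always has an answer set. Any number of arbiters can be connected by negation-free bridge rules without losing equilibria, and so can any number of selectors. Yet one arbiter and one selector can be connected so that no equilibrium exists. An engineer who assembles systems from ready-made contexts needs to know which of them can be mixed.

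**Consistency.** Brewka et al. (2018) give two guarantees. Equilibria streams exist if the information flow is acyclic and every knowledge base has an acceptable belief set. Equilibria also exist in *definite* systems, where logics, updates and bridge rules are all monotonic. The first guarantee excludes feedback, which the authors point out is a serious limitation, and the second excludes nonmonotonic contexts. For the remaining systems they propose deleting bridge rules or skipping time instants. This leaves open which properties of individual contexts make such measures unnecessary in cyclic systems.

**Our Approach.** We fix a library of contexts and consider all ways of connecting any number of copies of its members. Bridge rules that negate beliefs can destroy equilibria even for a simple storage context, so we require the rules that determine the current equilibrium to be *positive*. Input literals and rules for the next time instant remain unrestricted. Contexts are black boxes, subject only to a finiteness assumption: finitely many operations, each set of which leads to finitely many acceptable belief sets.

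Under these assumptions, our contributions are the following.

- We classify the safe libraries. Each lies in one of two order-theoretic classes or in one of a countable family of topological classes, and all these classes are maximal (Theorems 1 and 3).
- For contexts whose alternative belief sets are incomparable, we show that the two order-theoretic classes suffice. If equilibria are guaranteed at all, they can be reached by iteration (Theorem 2).
- We prove that safety of a finite library given by tables is decidable, and that the problem is PSPACE-complete for propositional normal logic programs (Theorems 4 and 5).
- We exhibit a safe library outside the order-theoretic classes for which finding equilibria is PPAD-hard (Proposition 5).

The main difficulty is to construct a system without equilibria when none of the conditions holds. Bridge rules compute monotone maps between finite orders, and such maps are far more rigid than continuous ones. We show that any failure of the two order-theoretic conditions can be exploited to remove this rigidity. What remains is a question in stable homotopy theory, which is answered by the nilpotence theorem of Devinatz, Hopkins and Smith.

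Section 2 recalls the framework and defines safety. Section 3 presents the sufficient conditions, and Section 4 the classification. Section 5 treats complexity, Section 6 discusses related work, and Section 7 concludes. Proofs are given in the appendices.

## 2. Reactive Multi-Context Systems and Libraries

### 2.1. The Framework

We follow Brewka et al. (2018). A *logic* $\langle KB,BS,\mathbf{acc}\rangle$ consists of knowledge bases, belief sets, and a function $\mathbf{acc}:KB\to 2^{BS}$. A *context* adds a set $OP$ of operations and a management function $\mathbf{mng}:2^{OP}\times KB\to KB$. An rMCS $M$ has contexts $C_1,\dots,C_n$, input languages, and for each $C_i$ a set of bridge rules
$$h\leftarrow a_1,\dots,a_j,\mathbf{not}\ a_{j+1},\dots,\mathbf{not}\ a_m .$$
The head $h$ is $op$ or $\mathbf{next}(op)$ with $op\in OP_i$. In the first case we call the rule *declarative*. A body atom is either a context atom $c{:}b$, true if $b$ is in the belief set of $C_c$, or an input atom $s{::}b$, true if $b$ currently arrives on stream $s$.

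For an input $\mathsf I$ and a belief state $\mathsf B=\langle B_1,\dots,B_n\rangle$, let $\mathbf{app}^{now}_i(\mathsf I,\mathsf B)$ be the set of heads of the applicable declarative rules of $C_i$. Given a configuration $\langle kb_1,\dots,kb_n\rangle$, the belief state is an *equilibrium* if
$$B_i\in\mathbf{acc}_i(\mathbf{mng}_i(\mathbf{app}^{now}_i(\mathsf I,\mathsf B),kb_i))\quad\text{for all } i.$$
The next configuration results from applying the operations of the applicable $\mathbf{next}$ rules. Repeating this along an input stream gives an *equilibria stream*. The system is *strongly consistent* with respect to an initial configuration if every input stream has an equilibria stream. A configuration is *reachable* if it arises from the initial one in zero or more such steps.

### 2.2. Safe Libraries

**Definition 1 (Component, Library).** A *component* is a triple $\langle C,kb,W\rangle$, where $C$ is a context, $kb$ one of its knowledge bases, and $W$ a finite set of its operations, such that $\mathbf{acc}(\mathbf{mng}(O,kb))$ is finite for every $O\subseteq W$. A *library* is a class of components.

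**Definition 2 (Safety).** An rMCS is *positive* if no declarative rule contains a negated context atom. An rMCS with an initial configuration is *built from* a library $\Gamma$ if, for every reachable configuration and every $i$, some $\langle C_i,kb_i,W\rangle\in\Gamma$ has all heads of declarative rules of $C_i$ in $W$. The library is *safe* if every positive rMCS built from it is strongly consistent with respect to its initial configuration.

Libraries may be infinite, so knowledge bases may evolve through infinitely many states.

**Example 1.** Let the operations add the facts $a$ and $b$ to a logic program. The *arbiter* is the program
$$u\leftarrow a,\mathbf{not}\ v.\qquad v\leftarrow b,\mathbf{not}\ u.$$
The *selector* is the program
$$u\leftarrow a.\qquad v\leftarrow b.\qquad u\leftarrow\mathbf{not}\ v.\qquad v\leftarrow\mathbf{not}\ u.$$
The table shows their answer sets without the added facts. It also defines two *lazy* variants, which may leave a tie unresolved.

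| facts added | none | $a$ | $b$ | $a,b$ |
|---|---|---|---|---|
| arbiter | $\emptyset$ | $\{u\}$ | $\{v\}$ | $\{u\}$, $\{v\}$ |
| selector | $\{u\}$, $\{v\}$ | $\{u\}$ | $\{v\}$ | $\{u,v\}$ |
| lazy arbiter | $\emptyset$ | $\{u\}$ | $\{v\}$ | $\emptyset$, $\{u\}$, $\{v\}$ |
| lazy selector | $\{u\}$, $\{v\}$, $\{u,v\}$ | $\{u\}$ | $\{v\}$ | $\{u,v\}$ |

Let $C_1$ be an arbiter with the rules $\mathsf{add}(a)\leftarrow 2{:}u$ and $\mathsf{add}(b)\leftarrow 2{:}v$. Let $C_2$ be a selector with $\mathsf{add}(a)\leftarrow 1{:}v$ and $\mathsf{add}(b)\leftarrow 1{:}u$. In an equilibrium, $C_2$ believes $u$ or $v$, so $C_1$ believes exactly one of them. If this is $u$, then $C_2$ believes only $v$, and hence so does $C_1$. The other case is symmetric. There is thus no equilibrium.

### 2.3. Gates

Only a small part of the structure of a component matters for safety.

**Definition 3 (Gate, Refutation).** A *gate* is a monotone map $g:R\to 2^W$, where $R$ is a finite poset and $W$ a finite set of *wires*. We write $g_w(r)=1$ if $w\in g(r)$, and $g_w(r)=0$ otherwise. A *refutation* of $g$ is a colouring $c:R\to W$ such that
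$$r\le r'\ \text{ and }\ c(r)=c(r')=w\quad\text{imply}\quad g_w(r)=g_w(r').$$

The gate of a component $\langle C,kb,W\rangle$ has
$$R=\{(O,B)\mid O\subseteq W,\ B\in\mathbf{acc}(\mathbf{mng}(O,kb))\},$$
ordered by inclusion in both coordinates, and $g(O,B)=O$. Every gate arises in this way: let $O$ lead to the belief sets $\{r'\mid r'\le r\}$ with $g(r)=O$. We attribute properties of gates to their components.

The product $g\times g'$ has the product order and the disjoint union of the wires. We write $\mathrm{id}$ for the identity gate with one wire. The *dual* of $g$ reverses the order of $R$ and maps $r$ to $W\setminus g(r)$. It has the same refutations as $g$.

Intuitively, a refutation names, for each candidate equilibrium, an operation on which the bridge rules will disagree with it.

**Proposition 1.** *A library is safe if and only if no finite product of its gates, with repetitions allowed, has a refutation.*

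## 3. Three Sources of Equilibria

### 3.1. Ascending and Descending Contexts

The first condition allows a context to be nonmonotonic, provided it can choose its belief sets so that it never has to retract anything as operations are added.

**Definition 4 (Ascending, Descending).** A gate $g:R\to 2^W$ is *ascending* if there is a set $S\subseteq R$ such that

1. $g(r)=\emptyset$ for some $r\in S$, and
2. for all $r\in S$ and $g(r)\subseteq O\subseteq W$, there is $r'\in S$ with $r'\ge r$ and $g(r')=O$.

It is *descending* if its dual is ascending.

The two arbiters are ascending but not descending. The two selectors are their duals. For a context that always has exactly one belief set, both conditions say that this set depends monotonically on the operations.

**Proposition 2.** *A library is safe if all its components are ascending, or all are descending. For a positive rMCS built from it, an equilibrium at each time instant is reached by an iteration with at most as many rounds as the components in use have operations in total.*

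### 3.2. Essential Contexts

The third condition is topological. The *order complex* $|R|$ is the space of probability vectors $\xi$ on $R$ whose support is a chain. A gate extends linearly to
$$|g|:|R|\to[0,1]^W,\qquad |g|(\xi)_w=\sum_r\xi_r\,g_w(r).$$
Let $\partial_g$ be the preimage of the boundary of the cube. It is a subcomplex of $|R|$.

**Definition 5 (Degree).** The *degree* of $g$ is the induced pointed map
$$\deg g:\ |R|/\partial_g\ \longrightarrow\ [0,1]^W/\partial[0,1]^W=S^{|W|}.$$
Collapsing an empty subspace means adding a base point.

We test the degree with homology theories. Let $\mathcal K$ consist of rational homology $H\mathbb Q$ and the Morava K-theories $K(p,h)$, for primes $p$ and $1\le h\le\infty$. Here $K(p,\infty)$ is ordinary homology mod $p$. Each of these theories has a graded field of coefficients and takes smash products to tensor products. The facts we use about them are stated in Appendix B.

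**Definition 6 (Support, Essential).** The *support* $\operatorname{supp}f$ of a map of finite pointed complexes is the set of $K\in\mathcal K$ for which $f$ is nonzero on reduced $K$-homology. A gate $g$ is *$K$-essential* if $K\in\operatorname{supp}\deg g$.

**Proposition 3.** *We have $\deg(g\times g')=\deg g\wedge\deg g'$. If $g$ has a refutation, then $\deg g$ is null-homotopic. Hence a library is safe if all its components are $K$-essential for the same $K\in\mathcal K$.*

Stably, every map from a finite complex to a sphere is a degree. Let $A$ be a nonempty finite simplicial complex, with the empty simplex included. Let $\varphi$ label its vertices by elements of $W$, where $|W|\ge2$, so that no simplex carries all labels. Thus $\varphi$ is a simplicial map to the sphere $S^{|W|-2}$ bounding the simplex on $W$. Consider the component that answers $O\ne W$ with any $\sigma\in A$ such that $\varphi(\sigma)=O$, and answers $W$ with any $\sigma\in A$.

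**Proposition 4.** *The degree of this component is, up to homotopy equivalence, the double suspension of $\varphi$.*

**Example 2.** If $A$ consists of two differently labelled points, we obtain the lazy arbiter. Its degree is an equivalence. So is that of the lazy selector, because dualizing only reflects the cube. The two lazy components therefore form a safe library, although Proposition 2 does not apply to it.

## 4. Classification of Safe Libraries

Our main result is that there are no further reasons for safety.

**Theorem 1.** *A library is safe if and only if at least one of the following holds:*

1. *all its components are ascending;*
2. *all its components are descending;*
3. *there is a $K\in\mathcal K$ such that all its components are $K$-essential.*

The proof of necessity rests on two lemmas. For a gate $g:R\to2^W$, we define two *subdivisions*, both on the set of nonempty chains $\sigma$ of $R$:

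- $g^\uparrow(\sigma)=g(\max\sigma)$, with chains ordered by inclusion;
- $g^\downarrow(\sigma)=g(\min\sigma)$, with chains ordered by reverse inclusion.

The first lemma shows that any gate violating an order-theoretic condition can take the place of a subdivision.

**Lemma 1.** *If $g^\uparrow$ has a refutation and the gate $q$ is not descending, then $g^m\times q^n$ has a refutation for some $m\ge1$ and $n\ge0$. The same holds if $g^\downarrow$ has a refutation and $q$ is not ascending.*

The second shows that, once both subdivisions are available, the degree is the only obstruction. A map is *stably null* if some suspension of it is null-homotopic.

**Lemma 2.** *If $\deg g$ is stably null, then for some $s\ge0$, finitely many subdivisions turn $g\times\mathrm{id}^s$ into a gate that has a refutation.*

For many formalisms of knowledge representation, the classification takes a simpler form. Call a component *flat* if, for each $O\subseteq W$, the members of $\mathbf{acc}(\mathbf{mng}(O,kb))$ are pairwise incomparable under inclusion. This covers logics with a unique belief set, answer sets of normal and disjunctive programs, Reiter's extensions, and stable and preferred extensions in argumentation.

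**Theorem 2.** *A library of flat components is safe if and only if all its components are ascending or all are descending.*

Without flatness, every case of Theorem 1 is needed.

**Theorem 3.** *The classes of ascending components, of descending components, and of $K$-essential components for $K\in\mathcal K$ are pairwise incomparable. They are exactly the maximal safe libraries.*

**Example 3.** Apply Proposition 4 to a map $S^1\to S^1$ of degree two, and to the map $\mathbb{RP}^2\to S^2$ that collapses a projective line. The second map is supported exactly on the theories $K(2,h)$, and the first on all the others. Either component can be added safely to the two lazy components, but not both.

The Hopf map $\eta:S^3\to S^2$ gives a component with four operations. Stably, $\eta^3\neq0$ and $\eta^4=0$ (Toda, 1962). A positive system with at most three such contexts and any number of lazy ones therefore always has an equilibrium. Nevertheless, the library of these three components is unsafe.

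These guarantees can also be applied to parts of a system. Split the dependency graph of the declarative rules into strongly connected parts and evaluate them in order, treating the beliefs of earlier parts as inputs. Different parts may then use different safe libraries, and rules may negate beliefs of earlier parts. A part consisting of one context without a loop only needs an acceptable belief set for every knowledge base.

## 5. Complexity

Safety quantifies over systems of unbounded size. Searching for a refutation confirms that a library is unsafe, but cannot confirm that it is safe. The classification supplies the missing certificates. A component is *given by a table* if the poset and the map of its gate are listed explicitly.

**Theorem 4.** *It is decidable whether a finite library given by tables is safe.*

Our procedure comes without a complexity bound. For logic programs, Theorem 2 yields the exact complexity.

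**Theorem 5.** *Consider finite libraries whose components are propositional normal logic programs under the answer set semantics, with operations that add facts. Deciding safety is PSPACE-complete.*

For a fixed finite library that is ascending or descending, Proposition 2 finds an equilibrium of a finite positive rMCS in polynomial time. This is unlikely to extend to all safe libraries.

**Proposition 5.** *Finding an equilibrium of a finite positive rMCS built from the lazy arbiter and the lazy selector is PPAD-hard.*

## 6. Related Work

**Multi-context systems.** Equilibria were introduced by Brewka and Eiter (2007), and management functions by Brewka et al. (2011). The closest consistency results are the sufficient conditions in Sections 4 and 5 of Brewka et al. (2018). Eiter et al. (2014) explain and diagnose the inconsistency of a given system. Conditions on cycles in logic programs (Fages, 1994) and in automata networks (see Gadouleau, 2018) restrict the connections. We instead restrict the components and allow all positive connections. We know of no earlier necessary and sufficient condition in this setting.

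**Order-theoretic fixed points.** The iteration behind Proposition 2 is the familiar extension of the theorem of Tarski (1955) to multifunctions (Smithson, 1971). Davis (1955) proved a converse to Tarski's theorem that characterizes the underlying lattices. Theorem 2 is a converse of a different kind, which characterizes the multifunctions.

**Essential maps.** By Lemma 3 below, a gate has no refutation exactly when it coincides somewhere with every monotone map. The continuous analogue is Holsztyński's notion of a *universal mapping*, whose behaviour under products he studied (Holsztyński, 1969, 1976). Homological and stable versions of essentiality are used to refine game equilibria (Mertens, 1989; Govindan and Wilson, 2008). Refutations resemble the colourings in the Hex theorem (Gale, 1979). Proposition 3 adapts these ideas.

The passage from smash powers to Morava K-theories is a direct application of Devinatz et al. (1988) and Hopkins and Smith (1998). The continuous theory does not by itself classify safe libraries: the arbiter is safe although its degree is null-homotopic. Lemmas 1 and 2 show that the ascending and descending libraries are the only exceptions of this kind.

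**Total search problems.** The lazy components play a role similar to the purification gate of Deligkas et al. (2022), and Proposition 5 is a reduction from their Pure-Circuit problem.

## 7. Conclusions

For components with finitely many operations and belief sets, we have determined all libraries that guarantee strong consistency under arbitrary positive connections. Systems built from such a library need no repairs, and any choice of an equilibrium can be continued at the next time instant. For flat contexts, the guarantee reduces to two elementary conditions that can be checked one component at a time.

The classification concerns guarantees for all connections. A particular system built from an unsafe library may well be strongly consistent, and the inconsistent systems that we construct can be very large. Three questions remain open: the complexity of the problem in Theorem 4, whether every safe library outside the two order-theoretic classes has a PPAD-hard search problem, and what replaces Theorem 1 for contexts with infinitely many acceptable belief sets.

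## Appendix A. Proofs: Gates and Sufficient Conditions

**Lemma 3.** *(a) A gate $g:R\to2^W$ has a refutation if and only if some monotone $\alpha:R\to2^W$ satisfies $\alpha(r)\ne g(r)$ for all $r$. (b) If $g\times\mathrm{id}$ has a refutation, then so does $g$.*

*Proof.* (a) Given $\alpha$, let $c(r)$ be a wire on which $\alpha(r)$ and $g(r)$ differ. Suppose that $r\le r'$ both have colour $w$, with $g_w(r)=0$ and $g_w(r')=1$. Then $w\in\alpha(r)\setminus\alpha(r')$, which contradicts monotonicity.

Given a refutation $c$, define the monotone map
$$\alpha(r)=\{c(r')\mid r'\le r,\ c(r')\notin g(r')\}.$$
Let $w=c(r)$. If $w\notin g(r)$, then $w\in\alpha(r)$. If $w\in g(r)$, then $w\in g(r')$ for every $r'\le r$ of colour $w$, so $w\notin\alpha(r)$.

(b) Let $(\alpha_1,\alpha_2)$ be a map as in (a) on $R\times\{0,1\}$. Put $z(r)=\alpha_2(r,0)$. Monotonicity gives $\alpha_2(r,z(r))=z(r)$. Hence the monotone map $r\mapsto\alpha_1(r,z(r))$ differs from $g$ everywhere. ∎

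**Proof of Proposition 1.** Suppose that no product has a refutation. Take a positive rMCS built from $\Gamma$, a reachable configuration and an input $\mathsf I$. Let $g$ be the product of the corresponding gates. For $r=((O_i,B_i))_i$, let $\alpha(r)$ be the disjoint union of the sets $\mathbf{app}^{now}_i(\mathsf I,\langle B_1,\dots,B_n\rangle)$. By positivity, $\alpha$ is monotone. By Lemma 3, some $r$ has $\alpha(r)=g(r)$, and its belief state is an equilibrium. Strong consistency follows by induction on time.

Conversely, let a product $g:R\to2^W$ of gates of $\Gamma$ have a refutation, and take $\alpha$ from Lemma 3. Let $\mathcal B_i$ be the finite set of belief sets occurring in the $i$-th factor, and let $\mathcal B=\prod_i\mathcal B_i$. Extend $\alpha$ monotonically to $2^W\times\mathcal B$ by
$$\hat\alpha(O,\mathsf B)=\bigcup\{\alpha(r)\mid r\in R,\ r\le(O,\mathsf B)\}.$$
Let $\beta(\mathsf B)$ be the least fixed point of $\hat\alpha(\cdot,\mathsf B)$. The map $\beta$ is monotone.

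For each $B\in\mathcal B_j$, choose a finite $B^\circ\subseteq B$ such that every member of $\mathcal B_j$ containing $B^\circ$ contains $B$. Take one context for each factor, with the knowledge base of its component. For each $\mathsf B\in\mathcal B$ and $op\in\beta(\mathsf B)$, give the context of $op$ the rule with head $op$ and body $\{j{:}b\mid 1\le j\le n,\ b\in B_j^\circ\}$. On $\mathcal B$, the applicable heads are then exactly those given by $\beta$.

An equilibrium $\mathsf B$ would lie in $\mathcal B$, and $r=(\beta(\mathsf B),\mathsf B)$ would lie in $R$. Then $\alpha(r)=\hat\alpha(r)=\beta(\mathsf B)=g(r)$, which is impossible. So there is no equilibrium, and only the initial configuration is reachable. This positive system is built from $\Gamma$ and is not strongly consistent. ∎

**Proof of Proposition 2.** Products of ascending gates are ascending, with the product of the sets $S$ as witness. Let $g$ be ascending and $\alpha$ monotone. Start with $r_0\in S$ such that $g(r_0)=\emptyset$. If $g(r_t)\subsetneq\alpha(r_t)$, choose $r_{t+1}\ge r_t$ in $S$ with $g(r_{t+1})=\alpha(r_t)$. Then $g(r_{t+1})\subseteq\alpha(r_{t+1})$. After at most $|W|$ rounds, $g(r_t)=\alpha(r_t)$. Now apply Lemma 3 and Proposition 1. The descending case is dual. ∎

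**Proof of Proposition 3.** The standard homeomorphism $|R\times R'|\to|R|\times|R'|$ sends a probability vector to its marginals. It identifies $|g\times g'|$ with $|g|\times|g'|$, which gives the product formula.

Let $c$ be a refutation. With $e_w$ the unit vectors of $\mathbb R^W$, put
$$u(\xi)=\sum_r\xi_r\,\bigl(2g_{c(r)}(r)-1\bigr)\,e_{c(r)} .$$
Elements of a chain that have the same colour contribute with the same sign, so $\|u(\xi)\|_1=1$. If $|g|(\xi)_w=1$, then $u(\xi)_w\ge0$. If $|g|(\xi)_w=0$, then $u(\xi)_w\le0$. Hence $|g|+tu$ maps $\partial_g$ outside the open cube for all $t\ge0$. For $t=|W|$, it maps all of $|R|$ outside the open cube. Collapsing the complement of the open cube yields a null-homotopy of $\deg g$.

By the Künneth formula, products of $K$-essential gates are $K$-essential. They therefore have no refutation. ∎

We next describe the degree as a suspension. Let $|W|\ge2$. Call $r$ *bottom* if $g(r)=\emptyset$, *top* if $g(r)=W$, and *middle* otherwise. From now on, $\|\cdot\|$ is the $\ell_1$-norm.

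Let $L$ be the space of triples $(\beta,\mu,\tau)$ such that

- $\beta$ and $\tau$ are probability vectors on the bottom and top elements, respectively,
- $\mu$ is a nonnegative vector on the middle elements with $\|\mu\|\le1$, and
- the union of the three supports is a chain.

This is a compact polyhedron of dimension at most $\dim|R|$. Let $\partial L$ be the subpolyhedron where $\|\mu\|=1$. Put
$$\Delta=\{y\in[0,1]^W\mid\min y=0\},\qquad\partial\Delta=\{y\in\Delta\mid\max y=1\}.$$
Then $\Delta$ is a ball of dimension $|W|-1$ with boundary sphere $\partial\Delta$. Define $\ell(\beta,\mu,\tau)_w=\sum_r\mu_r g_w(r)$. The support of $\mu$ is a chain of middle elements, so this vector has minimum $0$ and maximum $\|\mu\|$. Thus $\ell$ induces a map $\bar\ell:L/\partial L\to\Delta/\partial\Delta$.

**Lemma 4.** *Up to homeomorphisms, $\deg g$ is the reduced suspension of $\bar\ell$.*

*Proof.* A point lies outside $\partial_g$ exactly if its support contains a bottom and a top element. Hence
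$$(\beta,\mu,\tau,t)\mapsto\mu+(1-\|\mu\|)\bigl((1-t)\beta+t\tau\bigr)$$
is a homeomorphism from $(L\setminus\partial L)\times(0,1)$ to $|R|\setminus\partial_g$. Likewise, $(y,t)\mapsto y+t(1-\max y)(1,\dots,1)$ is a homeomorphism from $(\Delta\setminus\partial\Delta)\times(0,1)$ to the open cube. These homeomorphisms identify $|g|$ with $\ell\times\mathrm{id}_{(0,1)}$. Now pass to one-point compactifications. ∎

**Proof of Proposition 4.** There is one bottom element, and it is least. The middle elements form the poset of nonempty simplices of $A$. The top elements are the pairs $(W,\sigma)$, among which $(W,\emptyset)$ is least. Scaling $\mu$ to zero deforms $L$ onto the order complex of the top elements, which is a cone. So $L$ is contractible, and $\bar\ell$ is equivalent to the suspension of $\ell|_{\partial L}$.

The map $\ell|_{\partial L}$ is the projection $(\beta,\mu,\tau)\mapsto\mu$ onto the barycentric subdivision of $A$, followed by the subdivision of $\varphi$. Let $\sigma$ be the largest simplex in the support of $\mu$. The fibre over $\mu$ is the order complex of $\{(W,\sigma')\mid\sigma'\supseteq\sigma\}$, which is again a cone. A piecewise linear surjection of compact polyhedra with contractible fibres is a homotopy equivalence (Smale, 1957). Lemma 4 completes the proof. ∎

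## Appendix B. Proofs: Classification

**Proof of Lemma 1.** By duality, it suffices to prove the first claim. Let $c$ be a refutation of $g^\uparrow$, where $g:R\to2^W$, and let $q:Q\to2^V$ be a gate that is not descending.

*Step 1: a tree that $q$ cannot follow.* Let $T$ be the set of sequences $V=O_0\supsetneq O_1\supsetneq\dots\supsetneq O_j$ with $j\ge0$. Put $t'\le t$ if $t$ is a prefix of $t'$, and let $O(t)$ be the last set of $t$. There is no monotone $\lambda:T\to Q$ with $q(\lambda(t))=O(t)$ for all $t$, since its image would witness that $q$ is descending.

Order complete binary trees with the root as greatest element. Choose $d\ge1$ such that $T$ order-embeds into the complete binary tree of height $d$.

*Step 2: the product.* Let $N$ be the set of words over $R$ of length less than $d$, and give $R^N$ the product order. Let $E$ be the set of order embeddings $e:T\to R^N$. For $e\in E$, define
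$$x_e:R^N\to2^V,\qquad x_e(y)=\bigcup\{O(t)\mid e(t)\le y\}.$$
This map is monotone, and $x_e(e(t))=O(t)$.

We will refute $g^N\times q^E$. Its elements, called *states*, have the form $s=(y,(u_e)_{e\in E})$. We write $y(s)$ and $y_\nu(s)$ for the corresponding coordinates. A state is *valid* if $q(u_e)=x_e(y)$ for all $e$.

Colour each invalid state by a wire, in some copy $e$ of $q$, on which $q(u_e)$ and $x_e(y)$ differ. As in Lemma 3(a), these colours satisfy the condition on refutations. Valid states will be coloured by wires of the copies of $g$.

We record the following fact.

$(*)$ There is no monotone map from the complete binary tree of height $d$ to the valid states whose composition with $y$ is an order embedding.

Otherwise, restricting the composition to $T$ would give some $e\in E$, and the coordinate $u_e$ would be a map $\lambda$ as excluded in Step 1.

*Step 3: colouring the valid states.* For words $\nu$ of length at most $d$, define sets $U_\nu$ as follows. For the empty word, $U_\varepsilon$ is the set of valid states, and
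$$U_{\nu r}=\{s\in U_\nu\mid y_\nu(s)=r\}.$$
Define $F_\nu\subseteq U_\nu$ by downward recursion. For $|\nu|=d$, put $F_\nu=U_\nu$. For $|\nu|<d$, put
$$
\begin{aligned}
G_\nu&=\textstyle\bigcup_{r\in R}F_{\nu r},\\
A_\nu(s)&=\{y_\nu(s')\mid s'\in G_\nu,\ s'\le s\}\qquad(s\in G_\nu),\\
F_\nu&=\{s\in G_\nu\mid A_\nu(s)\text{ is not a chain}\}.
\end{aligned}
$$
Note that $y_\nu(s)$ is the greatest element of $A_\nu(s)$.

We claim that each $s\in F_\nu$ is the image of the root under a monotone map from the complete binary tree of height $d-|\nu|$ to $U_\nu$ whose composition with $y$ is an order embedding. This is trivial for $|\nu|=d$. Otherwise, there are incomparable $r',r''\in R$ and states $s'\in F_{\nu r'}$ and $s''\in F_{\nu r''}$ below $s$. Take the trees for $s'$ and $s''$ given by induction. The coordinate $y_\nu$ is constantly $r'$ on one and constantly $r''$ on the other, so their images under $y$ are mutually incomparable. Both lie strictly below $y(s)$, because $y_\nu(s)$ is above both $r'$ and $r''$. Adding $s$ as root proves the claim.

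By $(*)$, $F_\varepsilon$ is empty. A valid state $s$ lies in exactly one $U_\nu$ for each length $|\nu|\le d$, and it lies in $F_\nu$ when $|\nu|=d$. So there is a $\nu\in N$ with $s\in G_\nu\setminus F_\nu$. Then $A_\nu(s)$ is a chain. Colour $s$ by the wire $c(A_\nu(s))$ of copy $\nu$ of $g$.

Suppose that valid states $s\le s'$ both receive wire $w$ of copy $\nu$. Then $A_\nu(s)\subseteq A_\nu(s')$, and $c$ gives both chains the colour $w$. Since $c$ refutes $g^\uparrow$, we obtain $g_w(y_\nu(s))=g_w(y_\nu(s'))$, as required. ∎

**Proof of Lemma 2.** If $R$ is empty, there is nothing to prove. Otherwise write $g_0=g\times\mathrm{id}^s:R_0\to2^{W_0}$, with $k=|W_0|$ and $d=\dim|R_0|$. Each factor $\mathrm{id}$ raises both $k$ and $d$ by one and suspends the degree. Choose $s$ so that $k\ge3$ and $d\le2k-6$. Let $L$ and $\ell$ belong to $g_0$. By Lemma 4, $\bar\ell$ is stably null.

*Step 1: a continuous extension.* Consider the exact sequence of stable cohomotopy groups
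$$\pi^{k-2}_{\mathrm{st}}(L_+)\longrightarrow\pi^{k-2}_{\mathrm{st}}(\partial L_+)\longrightarrow\pi^{k-1}_{\mathrm{st}}(L/\partial L).$$
The map $\ell|_{\partial L}:\partial L\to\partial\Delta=S^{k-2}$ defines a class in the middle group. By naturality, its coboundary is pulled back along $\bar\ell$, and is therefore zero. So the class comes from $L$.

By Freudenthal's theorem, homotopy classes of maps to $S^{k-2}$ correspond bijectively to stable classes on complexes of dimension at most $2k-6$. Hence $\ell|_{\partial L}$ is homotopic to the restriction of a map $L\to\partial\Delta$. The homotopy extension property gives a continuous $\gamma:L\to\partial\Delta$ that equals $\ell$ on $\partial L$.

*Step 2: positions of vertices.* Put $g_1=g_0^\uparrow$, $g_2=g_1^\downarrow$, and $g_{j+1}=g_j^\uparrow$ for $j\ge2$. The order complex of the domain $R_j$ of $g_j$ is the $j$-th barycentric subdivision of $|R_0|$. So each $v\in R_j$ has a position $\xi(v)\in|R_0|$. Applying the maps $\max$ and $\min$ that define the subdivisions gives elements $v_i\in R_i$ for $i\le j$, with $v_j=v$ and $g_j(v)=g_0(v_0)$.

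Put $\delta=(d+1)^{-2}$. We claim that, for $j\ge2$,
$$\xi(v)_{v_0}\ge\delta. \tag{1}$$
First, $v$ has a positive barycentric coordinate at $v_i$ in $|R_i|$. This follows by downward induction on $i$, since $v_i$ is a member of the chain $v_{i+1}$. In particular, $\xi(v)$ is a convex combination of positions $\xi(\theta)$ of elements $\theta\in R_2$ comparable with $v_2$.

Now $v_2$ is a nested family of chains of $R_0$ whose smallest member $v_1$ contains $v_0$. So all its members contain $v_0$. Each such $\theta$ shares a member with $v_2$. As $\theta$ has at most $d+1$ members, each with at most $d+1$ elements, we get $\xi(\theta)_{v_0}\ge\delta$. This proves (1).

*Step 3: the colouring.* Split $\xi\in|R_0|$ as $\xi_b+\xi_m+\xi_t$ into its bottom, middle and top parts. Consider the closed sets
$$Z_1=\{\xi\mid\|\xi_m\|\ge\delta/2\},\qquad Z_2=\{\xi\mid\|\xi_m\|\le\delta/2\le\min(\|\xi_b\|,\|\xi_t\|)\}.$$
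On $Z=Z_1\cup Z_2$, define $\Phi:Z\to\partial\Delta$ by
$$\Phi(\xi)=|g_0|\!\left(\frac{\xi_m}{\|\xi_m\|}\right)\ \text{ on }Z_1,\qquad
\Phi(\xi)=\gamma\!\left(\frac{\xi_b}{\|\xi_b\|},\frac{2\xi_m}{\delta},\frac{\xi_t}{\|\xi_t\|}\right)\ \text{ on }Z_2 .$$
The definitions agree on the overlap, because $\gamma=\ell$ on $\partial L$. So $\Phi$ is uniformly continuous. Choose $0<\epsilon\le\delta/2$ such that points of $Z$ at distance at most $\epsilon$ have images differing by less than $1$ in every coordinate. Choose $j\ge2$ such that all simplices of the $j$-th subdivision have diameter at most $\epsilon$.

For each $v\in R_j$ with $\xi(v)\in Z$, there is a wire $w$ with
$$\Phi(\xi(v))_w=(g_j)_w(v). \tag{2}$$
Indeed, every point of $\partial\Delta$ has a coordinate $0$ and a coordinate $1$. This settles the cases where $v_0$ is bottom or top. If $v_0$ is middle, then $\xi(v)\in Z_1$ by (1). So $\Phi(\xi(v))$ is an average in which the indicator vector of $g_0(v_0)$ has positive weight, and any zero coordinate will do.

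Colour $v$ by such a wire, and colour the remaining elements arbitrarily. Suppose that comparable elements $v,v'$ have the same colour $w$, but $(g_j)_w(v)\ne(g_j)_w(v')$. Then either one of $v_0,v_0'$ is middle, or one is bottom and the other top. By (1) and $\|\xi(v)-\xi(v')\|\le\delta/2$, both positions lie in $Z$ in either case. By (2), their images under $\Phi$ differ by $1$ in coordinate $w$. This contradicts the choice of $\epsilon$. So the colouring refutes $g_j$. ∎

We use the following published results. Complexes are finite and pointed, and homology is reduced. For background, see Ravenel (1992) and Kuhn and Lloyd (2020, Section 3.2).

- **(T1)** For $K\in\mathcal K$, the coefficients $K_*$ form a graded field, and $K_*(X\wedge Y)\cong K_*X\otimes_{K_*}K_*Y$ naturally.
- **(T2)** If a map of finite complexes is zero in $H\mathbb Q$ and in all $K(p,h)$ with $1\le h\le\infty$, then some smash power of it is stably null after localization at $p$ (Hopkins and Smith, 1998, Theorem 3).
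- **(T3)** For finite $h$, the coefficients of $K(p,h)$ are $\mathbb F_p[v^{\pm1}]$ with $v$ of degree $2p^h-2$. The first possible differential of its Atiyah–Hirzebruch spectral sequence has length $2p^h-1$. In cohomology it is, up to a unit, the Milnor operation $Q_h$. In particular, for a fixed map $f$ and all large $h$, we have $K(p,h)\in\operatorname{supp}f$ if and only if $K(p,\infty)\in\operatorname{supp}f$.
- **(T4)** For each $p$ and finite $h\ge1$, there is a complex $X_{p,h}$ whose identity has support $\{K(p,h')\mid h\le h'\le\infty\}$ (Mitchell, 1985). By a construction of J. Smith, it can be chosen with two further properties (Ravenel, 1992, Chapter 6 and Appendix C). Up to suspension, it is a stable retract of a smash power of a complex whose cells, apart from the base point, have dimensions between $2$ and $2p^h$. Moreover, $\ker Q_{h-1}=\operatorname{im}Q_{h-1}$ on its mod $p$ cohomology.

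**Lemma 5.** *For maps of finite pointed complexes, the following hold.*

*(a) $\operatorname{supp}(f\wedge f')=\operatorname{supp}f\cap\operatorname{supp}f'$.*

*(b) $\operatorname{supp}f=\emptyset$ if and only if some smash power of $f$ is stably null.*

*(c) If a family of supports has empty intersection, then so does a finite subfamily.*

*(d) For $f:X\to S^k$, the inclusion $f^c$ of $S^k$ into the mapping cone has support $\mathcal K\setminus\operatorname{supp}f$.*

*(e) Every support is the support of a map to a sphere.*

*Proof.* Part (a) is (T1).

For (b) and (c), recall that a map that vanishes in rational homology has finite order $n$ as a stable map. Its support then involves only primes dividing $n$. For (b), apply (T2) to these primes and take the largest exponent. The resulting power is killed by $n$ and vanishes at every prime dividing $n$, so it is zero. The converse follows from (a).

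For (c), choose a member of the family that omits $H\mathbb Q$. Finitely many primes remain. For each of them, choose a member that omits $K(p,\infty)$. By (T3), finitely many theories remain, and each is omitted by a further member.

For (d), $K_*S^k$ has rank one, so $K_*f$ is nonzero exactly if it is surjective. By exactness, this means that $K_*f^c=0$.

For (e), replace $f:X\to Y$ by its Spanier–Whitehead adjoint $X\wedge DY\to S^0$, suspended until it is a map of spaces. In $K$-homology it induces the pairing $(x,\psi)\mapsto\psi(f_*x)$, which is zero exactly if $f_*$ is. ∎

**Proof of Theorem 1.** Sufficiency is given by Propositions 2 and 3. Suppose that $\Gamma$ satisfies none of the three conditions. Call a gate $g$ *$\Gamma$-refutable* if $g^m\times q$ has a refutation for some $m\ge1$ and some finite product $q$ of gates of $\Gamma$.

We first show that $g$ is $\Gamma$-refutable whenever $g^\uparrow$ is. Let $(g^\uparrow)^m\times q$ have a refutation. Map each chain in the domain of $g^m\times q$ to its first $m$ projections together with the maximum of its last projection. This map is monotone and commutes with the gates $(g^m\times q)^\uparrow$ and $(g^\uparrow)^m\times q$. Composing with it therefore gives a refutation of $(g^m\times q)^\uparrow$. Since $\Gamma$ has a gate that is not descending, Lemma 1 shows that $g$ is $\Gamma$-refutable. Dually, $g$ is $\Gamma$-refutable whenever $g^\downarrow$ is.

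Since condition 3 fails, Lemma 5(a)–(c) and Proposition 3 give a finite product $g$ of gates of $\Gamma$ whose degree is stably null. By Lemma 2 and the preceding paragraph, $g\times\mathrm{id}^s$ is $\Gamma$-refutable for some $s$. Lemma 3(b) removes all factors $\mathrm{id}$. A finite product of gates of $\Gamma$ thus has a refutation, and $\Gamma$ is unsafe by Proposition 1. ∎

**Proof of Theorem 2.** By Theorem 1 and duality, it suffices to show that a $K$-essential gate $g:R\to2^W$ whose fibres are antichains is ascending. Put $k=|W|$ and $D=|R|/\partial_g$. For $k=0$, both properties mean that $R$ is nonempty. Let $k\ge1$.

The complex $D$ has dimension at most $k$. Its $k$-cells are the *full chains* $r_0<\dots<r_k$, in which $|g(r_i)|=i$. Give $S^k$ the cell structure induced by the chains of $2^W$, so that $\deg g$ is cellular.

Some class in $K_k(D)$ maps to the generator of $K_k(S^k)$. Collapsing the $(k-1)$-skeleton turns this class into a cellular $k$-cycle $z$ with coefficients in the field $K_0$. By naturality, $z$ maps to the fundamental cycle of $S^k$, which is nonzero.

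Each full chain $\sigma$ determines an ordering $\pi(\sigma)$ of $W$, namely the order in which the wires enter. Take signs of orderings relative to a fixed one, and write
$$z=\sum_\sigma\operatorname{sgn}(\pi(\sigma))\,z_\sigma\,\sigma .$$
Let $\rho=(r_0<\dots<r_j)$ satisfy $|g(r_i)|=i$, and let $\pi$ be an ordering whose first $j$ entries are those determined by $\rho$. Define $z(\rho,\pi)$ as the sum of $z_\sigma$ over the full chains that begin with $\rho$ and have $\pi(\sigma)=\pi$.

Let $\pi'$ result from exchanging entries $i$ and $i+1$ of $\pi$, where $j<i<k$. Consider the chains that begin with $\rho$, have one element of each rank $|g(r)|$ except $i$, and lie over initial segments of $\pi$. They are $(k-1)$-cells of $D$, and the full chains containing them have ordering $\pi$ or $\pi'$. Summing their coefficients in $\partial z=0$ gives $z(\rho,\pi)=z(\rho,\pi')$. So $z(\rho,\pi)$ does not depend on $\pi$, and we denote it by $z(\rho)$.

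Let $S$ be the set of last elements of chains $\rho$ with $z(\rho)\ne0$. Since the image of $z$ is nonzero, $S$ contains a bottom element. Now let $z(\rho)\ne0$ and $O\supseteq g(r_j)$. Choose $\pi$ with $O$ as an initial segment. Then $z(\rho)$ is the sum of $z(\rho')$ over the extensions $\rho'$ of $\rho$ along $\pi$ that end over $O$. One summand is nonzero, which gives the element required by Definition 4. ∎

**Proof of Theorem 3.** The two lazy components are $K$-essential for every $K$, and each is ascending or descending but not both. So none of the classes is contained in a different order-theoretic one. The arbiter and the selector are flat, and neither is both ascending and descending. By the proof of Theorem 2, neither is $K$-essential for any $K$. So neither order-theoretic class is contained in a topological one.

Let $K\ne K'$. By (T4), some support contains exactly one of them. By Lemma 5(d) and (e), some map to a sphere has $K$, but not $K'$, in its support. Simplicial approximation and Proposition 4 give a component that is $K$-essential and not $K'$-essential. Maximality now follows from Theorem 1. ∎

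## Appendix C. Proofs: Complexity

**Proof of Theorem 4.** By Proposition 1, unsafety is semi-decidable. Conditions 1 and 2 of Theorem 1 can be checked directly. Let $f$ be the degree of the product of all gates of the library. It remains to semi-decide whether $\operatorname{supp}f\ne\emptyset$.

We claim that this holds if and only if there are a prime $p$, a finite $h\ge1$, finite complexes $X$ and $Y$, and a map $e:Y\to S^j$ such that

1. $X$ has nonzero mod $p$ homology and is, up to suspension, a stable retract of a smash power of a finite complex $B$ whose cells, apart from the base point, have dimensions between $2$ and $2p^h$;
2. $\ker Q_h=\operatorname{im}Q_h$ on the mod $p$ cohomology of $Y$;
3. some smash power of $f^c\wedge e^c\wedge\mathrm{id}_X$ is stably null.

Suppose that such data exist, and put $K=K(p,h)$. By (T3), the rank of $K$-homology is at most that of mod $p$ homology for every finite complex. Equality holds for $B$, because there is no room for a differential. It passes to smash powers by (T1), and to stable retracts by additivity. So condition 1 gives $K_*X\ne0$.

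Condition 2 and (T3) give $K^*Y=0$, and hence $K_*Y=0$. Thus $K\in\operatorname{supp}e^c$. Condition 3 now forces $K\notin\operatorname{supp}f^c$, that is, $K\in\operatorname{supp}f$.

Conversely, let $\operatorname{supp}f$ be nonempty. If it contains $H\mathbb Q$, some integral class has nonzero image in the homology of the sphere, so it also contains some $K(p,\infty)$. By (T3), it therefore contains in every case some $K(p,h)$ with $h$ finite.

Take $X=X_{p,h}$, and let $e$ be a suspension of the evaluation map on $X_{p,h+1}\wedge DX_{p,h+1}$. Conditions 1 and 2 follow from (T4), since $Q_h$ acts as a derivation on smash products. The support of $e$ is that of the identity of $X_{p,h+1}$. So $e^c\wedge\mathrm{id}_X$ has support $\{K(p,h)\}$, which is disjoint from $\operatorname{supp}f^c$. Lemma 5(b) gives condition 3.

Finally, the existence of the data is semi-decidable. Finite simplicial complexes and maps can be enumerated. Smash products and mapping cones can be triangulated effectively, and homology and Steenrod operations are computable (González-Díaz and Real, 2005). By simplicial approximation, every stable map and stable homotopy required in conditions 1 and 3 has a finite simplicial witness after enough suspensions and subdivisions. Running the searches for safety and unsafety in parallel decides the problem. ∎

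**Proof of Theorem 5.** The components are flat, so Theorem 2 applies. A component is ascending exactly if the first player wins the following game. She chooses an answer set for the empty set of added facts. Her opponent then repeatedly enlarges the set of added facts, and each time she must supply an answer set containing her previous one. The game has at most $|W|$ further rounds, and moves can be checked in polynomial time. The descending case is dual. Hence safety is in alternating polynomial time, which equals PSPACE.

For hardness, take a formula $\forall x_1\exists y_1\dots\forall x_n\exists y_n\,\psi$ with $\psi$ in conjunctive normal form. The operations add facts $t_i$ and $f_i$, which stand for $x_i$ and $\neg x_i$. The program $P$ contains the fact $s_0$ and, for $1\le i\le n$, the rules
$$s_i\leftarrow s_{i-1},t_i.\qquad s_i\leftarrow s_{i-1},f_i.\qquad y_i\leftarrow s_i,\mathbf{not}\ \bar y_i.\qquad\bar y_i\leftarrow s_i,\mathbf{not}\ y_i.$$
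For the $j$-th clause, it contains $c_j\leftarrow l$ for each atom $l$ representing one of its literals, and the rule $z\leftarrow s_n,\mathbf{not}\ c_j,\mathbf{not}\ z$.

Given the added facts, let $m$ be largest such that $s_m$ is derived. An answer set corresponds to a choice of values for $y_1,\dots,y_m$, subject to all $c_j$ being derived if $m=n$. When facts are added, a new answer set contains the old one exactly if it keeps the old choices.

If $P$ is ascending, then adding one fact for each of $x_1,x_2,\dots$ in turn yields a winning strategy for the existential player. Conversely, given such a strategy, the first player fixes a value for $x_i$ supported by the facts at the moment when $s_i$ is first derived, and chooses $y_i$ by the strategy. Further facts can only make more of the $c_j$ true, so she wins.

Thus $P$ is ascending if and only if the formula is true. The arbiter is ascending and not descending. So the library consisting of $P$ and the arbiter is safe if and only if the formula is true. ∎

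**Proof of Proposition 5.** The Pure-Circuit problem is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). It asks for values in $\{0,1,\bot\}$ for the nodes of a possibly cyclic circuit. Each node is the output of exactly one of the following constraints.

- $\mathrm{NOR}(x,y;z)$: if $x=y=0$, then $z=1$; if $x=1$ or $y=1$, then $z=0$.
- $\mathrm{PURIFY}(x;y,z)$: at least one of $y,z$ is in $\{0,1\}$; if $x\in\{0,1\}$, then $y=z=x$.

Take a lazy arbiter for each node. Read belief in $u$ as $1$, belief in $v$ as $0$, and neither as $\bot$. A lazy arbiter never believes both.

For $\mathrm{NOR}(x,y;z)$, give context $z$ the rules
$$\mathsf{add}(a)\leftarrow x{:}v,\ y{:}v.\qquad\mathsf{add}(b)\leftarrow x{:}u.\qquad\mathsf{add}(b)\leftarrow y{:}u.$$
In each of the two constrained cases, exactly one fact is added, and it forces the required value.

For $\mathrm{PURIFY}(x;y,z)$, take a new lazy selector $s$ and the following rules:
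$$
\begin{array}{lll}
\text{for } s: & \mathsf{add}(a)\leftarrow x{:}u. & \mathsf{add}(b)\leftarrow x{:}v.\\
\text{for } y: & \mathsf{add}(a)\leftarrow x{:}u. & \mathsf{add}(b)\leftarrow s{:}v.\\
\text{for } z: & \mathsf{add}(a)\leftarrow s{:}u. & \mathsf{add}(b)\leftarrow x{:}v.
\end{array}
$$
If $x\in\{0,1\}$, then $s$, $y$ and $z$ all copy $x$. If $x=\bot$, then $s$ believes $u$ or $v$. In the first case $z=1$, and in the second $y=0$.

The system has linear size, and each of its equilibria gives a solution of the circuit. ∎
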